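# Sharp speed limits for node2vec random walks on vertex-transitive networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Node2vec random walks have parameters that control backtracking and moves within triangles, and numerical work has shown that tuning them can accelerate diffusion. We determine the order of the largest possible acceleration on finite, connected, unweighted vertex-transitive networks. Let the network have $N$ nodes, degree $d$ and diameter $D$. We compare node2vec with the simple random walk in terms of autocorrelation times of node observables, and of mean hitting and two-walker coalescence times from stationarity. Uniformly over all positive parameter values, the acceleration is $O(d)$ if $N\ge C_0dD$, where $C_0$ is an absolute constant. This case includes large sparse small-world networks. The acceleration is $O(d^2)$ on every other network except rings, by which we mean extended rings whose nodes may be replaced by cliques. The same bounds hold for the spectral gap, provided that the gap of the simple random walk is small enough in terms of $d$ and the bias toward triangles. For autocorrelation times and the spectral gap, both orders are attained, and no bound in terms of $d$ holds on rings.

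## 1. Introduction

Many algorithms explore a network by a random walk, and their cost depends on how fast the walk diffuses [1]. Giving the walker a memory of its last step is a standard way to make it faster. The benefit varies greatly. On a regular network of degree $d\ge3$, forbidding backtracking multiplies a small spectral gap by about $d/(d-2)$ [2]. On a cycle, making backtracking rare reduces the relaxation time from order $N^2$ to order $N$ [3]. General results on lifted Markov chains allow a speed-up of this square-root type [4], and the spectra of second-order chains have been studied in Ref. [5].

The walk used by the node2vec algorithm also takes triangles into account [6]. Meng and Masuda found that it usually diffuses faster when it avoids both backtracking and the neighbors of the previous node [7]. To keep the stationary probability of the nodes fixed, they examined two vertex-transitive networks, the extended ring and its two-layer version. They noted that both are essentially one-dimensional, and asked what happens on vertex-transitive small-world networks. Later work determined the stationary probability on household models [8] and on regular networks [9]. Ref. [9], building on Ref. [10], also compares recurrence with that of the simple random walk for fixed parameter values. These results do not say how much can be gained by tuning, because the best parameter values may tend to zero as the network grows.

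In the present study, we answer this question up to absolute constants for unweighted vertex-transitive networks. There are three cases.

| Network | Largest acceleration within the class |
|---|---|
| $N\ge C_0dD$ | order $d$ |
| not a ring | order $d^2$ |
| ring | not bounded in terms of $d$ |

The upper bounds hold for autocorrelation, hitting and coalescence times at all positive parameter values (Theorem 1). They hold for the spectral gap on sufficiently slowly mixing networks (Theorem 2). The matching examples concern autocorrelation times and the spectral gap (Theorem 3).

The proof rests on the idea that a large acceleration requires a direction of motion that the walker rarely loses. A discrete Bochner formula shows that only edges whose two ends have substantially different neighborhoods matter. We then show that the direction of such an edge can be reversed by a bounded number of local comparisons unless the network is a ring. If $N\ge C_0dD$, a reversal remains possible after the most costly comparisons, of order $d$ per node, have been discarded.

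## 2. Model

Let $G(V,E)$ be a finite, connected, undirected and unweighted network without self-loops or multiple edges. It has $N\ge 2$ nodes, degree $d$ and diameter $D$. We assume throughout that its automorphism group $\Gamma$ acts transitively on $V$. Let $B(v,r)$ be the set of nodes within distance $r$ of $v$. We write $B(v)=B(v,1)$ and $b(r)=|B(v,r)|$.

Let $\overline E$ be the set of directed edges. For $e=(u,v)$, write $e(0)=u$, $e(1)=v$ and $e^{-1}=(v,u)$. A *wedge* is a triple $(u,v,w)$ with $(u,v),(v,w)\in\overline E$. Given $\alpha,\beta,\gamma>0$, its weight is

$$
\omega(u,v,w)=\begin{cases}\alpha&\text{if } w=u\quad(\text{flat wedge}),\\ \beta&\text{if } w \text{ is adjacent to } u\quad(\text{closed wedge}),\\ \gamma&\text{if } w\notin B(u)\quad(\text{open wedge}).\end{cases}
$$

Let $\Delta(e)$ be the number of triangles containing $e=(u,v)$, and put

$$
\rho(e)=|B(v)\setminus B(u)|=d-1-\Delta(e),\qquad Z(e)=\alpha+\beta\Delta(e)+\gamma\rho(e).
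$$

These quantities are unchanged when $e$ is reversed. Their averages over $\overline E$ are denoted by $\bar\Delta$, $\bar\rho$ and $\bar Z$. The node2vec random walk is the irreducible Markov chain on $\overline E$ with transition probabilities

$$
\overline T_{(u,v),(v,w)}=\omega(u,v,w)/Z(u,v).
$$

The position $v_t$ of the walker is the end node of its current directed edge. Because $\omega(u,v,w)=\omega(w,v,u)$, the stationary probability is $q(e)=Z(e)/(Nd\bar Z)$ [9]. It induces the uniform distribution on the nodes [7]. We write $\langle\cdot,\cdot\rangle$ for the inner product with respect to $q$, and regard a function $f$ on $V$ as the function $f(e(1))$ on $\overline E$.

Let $T_0$ be the transition probability matrix of the simple random walk on $V$, and let $g$ be the smallest positive eigenvalue of $I-T_0$. We use the following measures of diffusion speed.

* The *autocorrelation time* of a nonzero function $h$ on $V$ with mean zero is $\tau(h)=\langle h,(I-\overline T)^{-1}h\rangle/\langle h,h\rangle$. For an aperiodic walk, it is the sum over $t\ge0$ of the stationary correlations of $h(v_0)$ and $h(v_t)$. Its value for the simple random walk is $\tau_0(h)$.
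* The *hitting time* of a nonempty set $A\subset V$ is the first $t\ge0$ with $v_t\in A$, for a walker started from $q$.
* The *coalescence time* is the first time at which two walkers, started independently from $q$, occupy the same node. As in Ref. [7], one walker, chosen with probability $1/2$, moves in each step.
* The *spectral gap* is $1-|\lambda_2|$, where $\lambda_2$ is the second largest eigenvalue of $\overline T$ in modulus.

The *ring* $R(n,k,m)$ has node set $\mathbb Z_n\times\mathbb Z_m$. Two distinct nodes are adjacent if their first coordinates are at circular distance at most $k$. The extended ring of Ref. [7] is $R(N,2,1)$.

## 3. Results

### 3.1. Autocorrelation, hitting and coalescence times

**Theorem 1.** *There are absolute constants $C\ge1$ and $C_0$ with the following property. Let $G$ be as in Section 2 and not a ring. Put*

$$
K=\begin{cases}Cd&\text{if } N\ge C_0dD,\\ Cd^2&\text{otherwise.}\end{cases}
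$$

*Then the following hold for all $\alpha,\beta,\gamma>0$.*

*(a) $\tau(h)\ge\tau_0(h)/K$ for every nonzero $h$ with mean zero.*

*(b) The mean hitting time of every nonempty set of nodes, and the mean coalescence time, are at least $1/K$ times their values for the simple random walk.*

For $f$ on $V$, let $\nabla f(e)=f(e(1))-f(e(0))$. For $\psi$ on $\overline E$, let $\|\psi\|^2=\sum_e\psi(e)^2$ and

$$
\mathcal E(\psi)=\frac12\sum_{(u,v,w)}\omega(u,v,w)\,[\psi(u,v)-\psi(v,w)]^2=Nd\bar Z\,\langle\psi,(I-\overline T)\psi\rangle .
$$

We call $\theta$ *antisymmetric* if $\theta(e^{-1})=-\theta(e)$. Theorem 1 follows from the next inequality, which is a variant of the sector condition for non-reversible chains [11].

**Proposition 1.** *Under the assumptions of Theorem 1, every $f$ on $V$ and every antisymmetric $\theta$ satisfy*

$$
\Big(\sum_eZ(e)\nabla f(e)\theta(e)\Big)^2\le\frac K2\,\bar Z\,\|\nabla f\|^2\,\mathcal E(\theta). \tag{1}
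$$

*Proof of Theorem 1.* Let $\psi$ be any function on $\overline E$, and let $\theta(e)=[\psi(e)-\psi(e^{-1})]/2$. Reversing all edges preserves $\mathcal E$, so $\mathcal E(\theta)\le\mathcal E(\psi)$. Since $\sum_u\omega(u,v,w)=Z(v,w)$,

$$
Nd\bar Z\,\langle f,(I-\overline T)\psi\rangle=\sum_eZ(e)\nabla f(e)\psi(e)=\sum_eZ(e)\nabla f(e)\theta(e).
$$

Also, $\langle f,(I-T_0)f\rangle=\|\nabla f\|^2/(2Nd)$. Therefore Eq. (1) gives

$$
\langle f,(I-\overline T)\psi\rangle^2\le K\,\langle f,(I-T_0)f\rangle\,\langle\psi,(I-\overline T)\psi\rangle. \tag{2}
$$

For (a), take $f=(I-T_0)^{-1}h$ and $\psi=(I-\overline T)^{-1}h$. Then Eq. (2) reads $\tau_0(h)^2\le K\tau_0(h)\tau(h)$.

For hitting times, let $f$ and $\psi$ be the mean hitting times of $A$ for the two walks, as functions of the initial state. Both vanish on $A$. Off $A$, we have $(I-T_0)f=1$ and $(I-\overline T)\psi=1$. Thus Eq. (2) reads $\langle f,1\rangle^2\le K\langle f,1\rangle\langle\psi,1\rangle$.

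Two walkers have transition probability matrix $(\overline T\otimes I+I\otimes\overline T)/2$. Apply Eq. (2) to one walker with the state of the other fixed. Average over that state and over the choice of the walker, using the Cauchy–Schwarz inequality. This gives Eq. (2) for the pair of walkers. The coalescence time is the hitting time of $\{(v,v):v\in V\}$, so the preceding argument applies. ∎

We prove Proposition 1 in Sections 3.2 and 3.3.

### 3.2. Reduction to long edges

Fix an antisymmetric $\theta$. Separating flat, closed and open wedges, write

$$
\mathcal E(\theta)=2\alpha\|\theta\|^2+\beta\mathcal E_{\rm c}+\gamma\mathcal E_{\rm o}.
$$

Let $\Theta(e)$ be the vector $(\theta(\pi e))_{\pi\in\Gamma}$, and let $|\cdot|$ denote the root mean square over $\Gamma$. Put $y(e)=|\Theta(e)|$. The *jump* of an open wedge $(u,v,w)$ is $|\Theta(u,v)-\Theta(v,w)|$. Both $y$ and the jumps are invariant under $\Gamma$ and under reversal. Let $X^2$ be the sum of the squared jumps of the open wedges with a given middle node. Then

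$$
NX^2=2\mathcal E_{\rm o}.
$$

We write $e\sim e'$ if $e$ and $e'$, in either order, are the consecutive directed edges of an open wedge. Each $e$ is related in this way to $2\rho(e)$ directed edges. Up to orientation, this is Gallai's forcing relation [12].

For $f$ on $V$, let $z_f(u,v)$ be the root mean square of $f(\pi u)-f(\pi v)$ over $\pi\in\Gamma$. It is a $\Gamma$-invariant pseudometric on $V$, and $\sum_ez_f(e)^2=\|\nabla f\|^2$.

Let $f_2$ be an eigenfunction of $I-T_0$ with eigenvalue $g$ and mean square $1$. For every node $v$,

$$
\sum_{w\in B(v)}z_{f_2}(v,w)^2=2dg. \tag{3}
$$

Hence $z_{f_2}(u,v)^2\le2dgD^2$ for all $u$ and $v$. The average of $z_{f_2}(u,v)^2$ over all ordered pairs is $2$, so we recover the standard bound [13]

$$
g\ge1/(dD^2). \tag{4}
$$

We call $e$ *long* if $\rho(e)\ge d/4$. Along a shortest path of length three, the values of $\rho$ sum to at least $d+1$, because the balls $B(\cdot)$ at its two ends are disjoint. Such a path therefore contains a long edge, and $\bar\rho\ge1/3$ whenever $D\ge3$.

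**Proposition 2.** *There are positive absolute constants $C_0$, $C_1$, $D_0\ge100$ and $g_0\le1/8$ such that the following hold for every long edge $e$.*

*(i) If $G$ is not a ring and $D\ge100$, then $y(e)\le108X$.*

*(ii) If $N\ge C_0dD$, $D\ge D_0$ and $g\le g_0$, then $y(e)\le C_1X/\sqrt d$.*

*Proof of Proposition 1, assuming Proposition 2.* We treat the three terms of $Z$ separately. For the first, $(\sum_e\nabla f(e)\theta(e))^2\le\|\nabla f\|^2\|\theta\|^2$.

The sum $\sum_e\Delta(e)\nabla f(e)\theta(e)$ is a sum over cyclically oriented triangles. The gradient sums to zero around each of them, so we may subtract from $\theta$ its mean on that triangle. The Cauchy–Schwarz inequality then gives

$$
\Big(\sum_e\Delta(e)\nabla f(e)\theta(e)\Big)^2\le\max_e\Delta(e)\,\|\nabla f\|^2\mathcal E_{\rm c}\le d\bar\Delta\,\|\nabla f\|^2\mathcal E_{\rm c}. \tag{5}
$$

Let $S(f)=\sum_e\rho(e)\nabla f(e)\theta(e)$. Let $K'=d$ if $N\ge C_0dD$, and $K'=d^2$ otherwise. We claim that, with an absolute constant $C_2\ge1$,

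$$
S(f)^2\le C_2K'\bar\rho\,\|\nabla f\|^2\mathcal E_{\rm o}. \tag{6}
$$

Given Eq. (6), one more application of the Cauchy–Schwarz inequality bounds the left side of Eq. (1) by $(\alpha/2+\beta d\bar\Delta+\gamma C_2K'\bar\rho)\|\nabla f\|^2\mathcal E(\theta)$. This proves Eq. (1) with $C=2C_2$.

*Fast modes.* We have

$$
S(f)=\sum_{(u,v,w)\text{ open}}f(v)\,[\theta(u,v)-\theta(v,w)].
$$

Each node is the middle of $d\bar\rho$ open wedges, so $S(f)^2\le2d\bar\rho\,\mathcal E_{\rm o}\sum_vf(v)^2$. If $f$ is a combination of eigenfunctions of $I-T_0$ with eigenvalues at least $g'>0$, it follows that

$$
S(f)^2\le(\bar\rho/g')\,\|\nabla f\|^2\mathcal E_{\rm o}.
$$

Adding a constant to $f$ does not change $S(f)$. Together with Eq. (4), this proves Eq. (6) if $D<D_0$ or $g>g_0$. In the remaining case, it handles the eigenvalues above $g_0$. Different eigenspaces have orthogonal gradients. It therefore suffices to consider $f$ in the span $\mathcal S$ of the eigenfunctions with eigenvalues at most $g_0$.

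*Slow modes.* Let $\mathcal L=d(I-T_0)$. For $e=(u,v)$, subtract the sum of $f$ over $B(u)$ from its sum over $B(v)$. The common nodes cancel, and we obtain

$$
[d+1-\rho(e)]\,\nabla f(e)=\sum_{e'\sim e}\nabla f(e')+\nabla\mathcal Lf(e). \tag{7}
$$

This is Forman's Bochner formula [14] applied to a gradient. Taking root mean squares over $\Gamma$ gives

$$
[d+1-\rho(e)]\,z_f(e)\le\sum_{e'\sim e}z_f(e')+z_{\mathcal Lf}(e).
$$

Multiply by $y(e)$ and sum over $e$. For $e\sim e'$, the value $y(e)$ is at most $y(e')$ plus the jump of the corresponding wedge. With $J(f)=\sum_ez_f(e)y(e)$, the Cauchy–Schwarz inequality gives

$$
\sum_e[d+1-3\rho(e)]\,z_f(e)y(e)\le\sqrt{8d\mathcal E_{\rm o}}\,\|\nabla f\|+J(\mathcal Lf). \tag{8}
$$

The coefficient $d+1-3\rho(e)$ is Forman's curvature. It is at least $-2d$ on long edges and at least $d/4$ on the others.

Let $J^*$ be the supremum of $J(f)$ over $f\in\mathcal S$ with $\|\nabla f\|\le1$. It is finite. For such $f$, we have $\mathcal Lf\in\mathcal S$ and $\|\nabla\mathcal Lf\|\le dg_0\le d/8$. Equation (8) therefore yields

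$$
\frac d4J^*\le\frac{9d}4\Big(\sum_{e\text{ long}}y(e)^2\Big)^{1/2}+\sqrt{8d\mathcal E_{\rm o}}+\frac d8J^*.
$$

There are at most $4N\bar\rho$ long directed edges. By Proposition 2, each has $y(e)^2=O(K'X^2/d^2)$. Hence $(dJ^*)^2=O(K'\bar\rho\,\mathcal E_{\rm o}+d\mathcal E_{\rm o})$, with an absolute implied constant. Finally, averaging over $\Gamma$ shows that $|S(f)|\le dJ(f)$. Since $\bar\rho\ge1/3$, Eq. (6) follows. ∎

### 3.3. Reversing a long edge

Given a threshold $\eta\ge0$, call an undirected edge *clean* if every open wedge containing it has jump at most $\eta$. Let $\nu$ be the number of unclean edges at a node. If $\eta=X$, then $\nu=0$.

If $\eta>0$, at most $NX^2/\eta^2$ open wedges have jump greater than $\eta$. They come in reversed pairs, and each pair contains two edges. Therefore

$$
\nu\le2X^2/\eta^2. \tag{9}
$$

We first show that it is enough to bound $y$ along one suitable path. A path is *induced* if only consecutive nodes on it are adjacent.

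**Lemma 1.** *Let $e$ be long. For every node $v$, choose $u(v)$ such that $(u(v),v)$ is an image of $e$ under $\Gamma$. Let $P=(x_0,\dots,x_R)$ be an induced path whose ends are at distance at least $10$. Suppose that $(R+2)\nu<d/20$ and that, for $i\ne j$, no unclean edge joins $x_j$ to $x_i$ or to $u(x_i)$. If $y\le s$ on the edges of $P$, then $y(e)\le s+4\eta$.*

*Proof.* We begin with an observation. Let $(p_0,\dots,p_R)$ be an induced path of clean edges on which $y\le s'$. Let $w$ be a node off this path that is adjacent to the path but to neither end, and that has at most one unclean edge to the path. Let $p_a$ and $p_{a'}$ be its first and last neighbors on the path. The open wedges $(p_{a-1},p_a,w)$ and $(w,p_{a'},p_{a'+1})$ show that $y(w,p_a)$ and $y(w,p_{a'})$ are at most $s'+\eta$. If $p_j$ is a neighbor with $j\ge a+2$, the open wedge $(p_a,w,p_j)$ contains a clean edge, so $y(w,p_j)\le s'+2\eta$. The same holds if $j\le a'-2$. Consequently,

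$$
y(w,p_j)>s'+2\eta\ \Longrightarrow\ \text{the neighbors of $w$ on the path are exactly } p_{j-1},p_j,p_{j+1}. \tag{10}
$$

Suppose that $y(e)>s+4\eta$. Choose $x_c$ at distance at least $5$ from both ends of $P$. We apply Eq. (10) only to nodes within distance $3$ of $x_c$, which are adjacent to neither end.

Let $i\in\{c-1,c,c+1\}$ and $u_i=u(x_i)$. The node $u_i$ is not on $P$, because $P$ is induced and $y(u_i,x_i)>s$. By Eq. (10), its neighbors on $P$ are $x_{i-1},x_i,x_{i+1}$. Replacing $x_i$ by $u_i$ thus gives an induced path $P_i$ of clean edges on which $y\le s+\eta$.

Let $A_i$ and $A_i'$ consist of the nodes of $B(x_i)\setminus B(u_i)$ and of $B(u_i)\setminus B(x_i)$, respectively, that have no unclean edge to $P\cup\{u_i\}$. Both sets avoid $P\cup\{u_i\}$. Each has at least $d/4-(R+2)\nu>d/5$ elements.

* For $w\in A_i$, the open wedge $(u_i,x_i,w)$ gives $y(x_i,w)>s+3\eta$. By Eq. (10), the neighbors of $w$ on $P$ are $x_{i-1},x_i,x_{i+1}$.
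* For $w\in A_i'$, we similarly have $y(w,u_i)>s+3\eta$. By Eq. (10) for $P_i$, the neighbors of $w$ on $P$ are $x_{i-1},x_{i+1}$.

Thus $A_{c-1},A_c,A_{c+1},A'_{c-1},A'_{c+1}$ are five disjoint sets of neighbors of $x_c$. Together they have more than $d$ elements, which is a contradiction. ∎

We also need two geometric lemmas, which are proved in the Appendix.

**Lemma 2.** *If $G$ is not a ring, then $y\le104X$ on every shortest path of length $100$.*

**Lemma 3.** *Let $\ell_0=3^{83}$. There is an absolute constant $C_0$ such that, if $b(\ell)\le15\ell(d+1)$ for some integer $\ell$ with $\ell_0\le\ell\le D/20$, then $N<C_0dD$.*

*Proof of Proposition 2.* Part (i) follows from Lemmas 1 and 2 with $\eta=X$.

For part (ii), take $C_0$ from Lemma 3 and set

$$
r=21\ell_0,\quad L=160(r^2+1),\quad g_0=1/L,\quad D_0=20L,\quad \varepsilon=\frac1{4L^2(L+1)^2}.
$$

Let $\eta=X\sqrt{2/(\varepsilon d)}$. Then $\nu\le\varepsilon d$, by Eq. (9) if $X>0$ and trivially if $X=0$. We show that $y(e)\le(L+6)\eta$ for every long $e$.

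*Case 1: some edge $(w,v)$ has $|B(w)\cap B(v)|\le d/20$.*

For every node $v$, choose an image $(w_v,v)$ of this edge, and put $c_v=\Theta(w_v,v)$. The norm $|c_v|$ does not depend on $v$. Call an edge $\{v,u\}$ *plain* if it is clean, $u\notin B(w_v)$ and $v\notin B(w_u)$. For a plain edge,

$$
|\Theta(v,u)-c_v|\le\eta,\qquad|\Theta(v,u)+c_u|\le\eta. \tag{11}
$$

At most $3Nd/20$ directed edges are not plain. Hence some node $v$ has a set $W$ of at least $17d/20$ neighbors joined to it by plain edges.

Discard a pair $(u,u')\in W^2$ if $u'\in B(u)\cap B(w_u)$, if $u\in B(u')\cap B(w_{u'})$, or if $u$ and $u'$ are joined by an unclean edge. This discards at most $3|W|d/20<|W|^2$ pairs, including those with $u=u'$. A remaining pair is either non-adjacent or joined by a plain edge.

* If $u$ and $u'$ are non-adjacent, the open wedge $(u,v,u')$ and Eq. (11) give $2|c_v|\le3\eta$.
* Otherwise, $c_v+c_u$, $c_v+c_{u'}$ and $c_u+c_{u'}$ all have norm at most $2\eta$. Hence $2|c_v|\le6\eta$.

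Thus $|c_v|\le3\eta$ for every $v$. Now let $e=(u,v)$ be any long edge. Since $\rho(e)>d/20+\nu$, there is $w\in B(v)\setminus B(u)$ such that $w\notin B(w_v)$ and $\{v,w\}$ is clean. The open wedges $(u,v,w)$ and $(w_v,v,w)$ give $y(e)\le5\eta$.

*Case 2: every edge $(u,v)$ has $|B(u)\cap B(v)|>d/20$.*

We obtain a path for Lemma 1 from a simple random walk, bounding its displacement by the eigenfunction method of Ref. [15]. Write $z=z_{f_2}$. Average the inequality $z(u,v)^2\le2z(u,w)^2+2z(w,v)^2$ over $w\in B(u)\cap B(v)$. By Eq. (3), this gives $z(u,v)^2\le160g$ on every edge.

Let $v_0,\dots,v_L$ be a stationary simple random walk. Since $Lg\le1$,

$$
160g\;\mathbb E[\operatorname{dist}(v_0,v_L)^2]\ge\mathbb E[z(v_0,v_L)^2]=2[1-(1-g)^L]\ge Lg.
$$

The mean squared distance is thus at least $r^2+1$. Therefore $\operatorname{dist}(v_0,v_L)\ge r$ with probability at least $1/L^2$.

Fix a long edge $e$, and choose $u(\cdot)$ as in Lemma 1. For $j\neq i$, conditionally on $v_i$, the node $v_j$ takes each value with probability at most $1/d$. The probability that, for some $i\ne j$, an unclean edge joins $v_j$ to $v_i$ or to $u(v_i)$ is therefore at most $2(L+1)^2\varepsilon<1/L^2$.

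Choose a trajectory that has no such edge and whose ends are at distance at least $r$. Let $P=(x_0,\dots,x_R)$ be a shortest path between its ends in the subnetwork induced by the visited nodes. Then $R\le L$, and $P$ satisfies the assumptions of Lemma 1. It remains to show that $y\le(L+2)\eta$ on $P$.

Let $U=\bigcup_iB(x_i)$, and let $\partial U$ be the set of nodes of $U$ that have a neighbor outside $U$. Nodes of $P$ at distances $0,3,6,\dots$ from $x_0$ have disjoint balls $B(\cdot)$, so

$$
r(d+1)/3\le|U|\le(L+1)(d+1).
$$

Thus $\ell=\lfloor|U|/(7(d+1))\rfloor$ lies between $\ell_0$ and $D/20$. Because $N\ge C_0dD$, Lemma 3 gives $b(\ell)>15\ell(d+1)\ge2|U|$.

We now use the isoperimetric argument of Ref. [16]. Fix a node $o$, choose $o'$ uniformly from $B(o,\ell)$, and apply an independent uniform $\pi\in\Gamma$ to a shortest path from $o$ to $o'$. With probability at least $|U|/(2N)$, the image starts in $U$ and ends outside $U$. One of its first $\ell$ nodes then lies in $\partial U$. Each of these nodes is uniformly distributed, so

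$$
|\partial U|\ge\frac{|U|}{2\ell}\ge\frac72(d+1)>2(d+1)+(R+1)\nu .
$$

Consequently, some $v\in\partial U$ lies outside $B(x_0)\cup B(x_R)$ and has no unclean edge to $P$. Let $w\notin U$ be a neighbor of $v$. Then $v$ is not on $P$. Let $x_a$ and $x_{a'}$ be its first and last neighbors on $P$. We have

$$
(x_{a-1},x_a)\sim(x_a,v)\sim(v,w),\qquad (w,v)\sim(v,x_{a'})\sim(x_{a'},x_{a'+1}). \tag{12}
$$

Each of these four wedges contains a clean edge, as does each wedge of $P$. Hence every $\Theta(x_i,x_{i+1})$ is within $(R+2)\eta$ of both $\Theta(v,w)$ and $\Theta(w,v)=-\Theta(v,w)$. It follows that $y(x_i,x_{i+1})\le(L+2)\eta$, as required. ∎

### 3.4. Spectral gap

A non-reversible chain can have a severe bottleneck even though all its nontrivial eigenvalues vanish [17]. Therefore Theorem 1 does not by itself bound the spectral gap. We use the symmetry under edge reversal to find a real eigenvalue close to $1$.

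**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $G$ and $K$ be as in Theorem 1, let $\alpha,\beta,\gamma>0$, and put $\Lambda=\max\{1,\beta/\gamma\}$. If $Kg\le c/(\Lambda d^3)$, then $\overline T$ has a real eigenvalue in $(1-9Kg,1)$. In particular,*

$$
1-|\lambda_2|\le9Kg.
$$

For $\beta\le\gamma$, the condition does not involve the parameters. When the condition fails, the trivial bound $1-|\lambda_2|\le1$ is $O(\Lambda d^5g)$. Thus $1-|\lambda_2|=O(\Lambda d^5g)$ on every vertex-transitive network that is not a ring.

*Proof.* If $c$ is small enough, then $g<1/2$, and $D\ge100$ by Eq. (4).

*Step 1: cells.* Call a directed edge *inner* if no long edge can be reached from it by steps of $\sim$. This property is invariant under $\Gamma$ and under reversal. The connected components of the spanning subnetwork of inner edges are called *cells*.

If a third node is adjacent to exactly one end of an inner edge, the edge joining them is also inner. Hence a node outside a cell is adjacent to all of the cell or to none of it. The two ends of an inner edge have the same ball of radius $2$. Otherwise the edge would lie on a shortest path of length three, which contains a long edge. Hence there is more than one cell.

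Let $\overline E_{\rm in}$ and $\overline E_{\rm out}$ be the sets of directed edges within and between cells. Each cell has the same size $m$. Each node has $d_{\rm in}<m$ neighbors in its cell and $d_{\rm out}\ge m$ neighbors outside it. If there are no inner edges, then $m=1$. We record three facts.

First, $T_0$ preserves the functions that sum to zero on every cell, and its norm on them is at most $d_{\rm in}/d<1/2$. Thus $f_2$ is constant on cells.

Second, put $Z_1=\alpha+\beta d_{\rm in}+\gamma(m-1-d_{\rm in})$. Then $Z\ge\beta d_{\rm in}+Z_1$ on $\overline E_{\rm out}$, and $Z\le\beta d_{\rm out}+Z_1$ on $\overline E_{\rm in}$. So $\overline E_{\rm out}$ carries at least half of $\sum_eZ(e)$.

Third, let $\theta$ be antisymmetric and zero on $\overline E_{\rm in}$. There are at most $d$ orbits of directed edges. Hence the orbit of any $e\in\overline E_{\rm out}$ is linked to that of a long edge by fewer than $d$ open wedges from distinct orbits. Their jumps sum to at most $\sqrt d\,X$. Proposition 2(i) gives $y(e)\le(108+\sqrt d)X$, so $\|\theta\|^2=O(d^2\mathcal E_{\rm o})$. We also have $2\alpha\|\theta\|^2\le\mathcal E(\theta)$, and $Z_{\max}=\max_eZ(e)\le\alpha+\Lambda\gamma d$. Therefore, with an absolute constant $C_3$,

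$$
Z_{\max}\|\theta\|^2\le C_3\Lambda d^3\,\mathcal E(\theta). \tag{13}
$$

*Step 2: elimination of the edges within cells.* Let $\mathcal W$ be the space of functions on $\overline E_{\rm out}$ that depend only on the ordered pair of cells. Denote its dimension by $2M_0$. Let $\overline T_{\rm in}$ be the restriction of $\overline T$ to $\overline E_{\rm in}$, and let $\lambda_{\rm in}<1$ be its spectral radius. For $\lambda>\lambda_{\rm in}$, define

$$
\zeta_\lambda=\sum_{j\ge0}\lambda^{-j-1}\overline T_{\rm in}^{\,j}\,(\beta/Z),\qquad H(\lambda)=\beta\sum_{v':(v,v')\in\overline E_{\rm in}}\zeta_\lambda(v,v').
$$

By transitivity, $H$ does not depend on $v$. It is continuous and decreasing, and it tends to infinity as $\lambda\downarrow\lambda_{\rm in}$. If $\overline E_{\rm in}$ is empty, we instead put $H=0$ and $\lambda_{\rm in}=0$.

Every wedge with one edge in $\overline E_{\rm in}$ and one in $\overline E_{\rm out}$ is closed. For $\psi\in\mathcal W$, the sum of $\psi(v,w)$ over $(v,w)\in\overline E_{\rm out}$ is the same for all $v$ in a cell. Extend $\psi$ to the edges within that cell as $\zeta_\lambda$ times this sum. Then $\overline T\psi=\lambda\psi$ holds on $\overline E_{\rm in}$. On $\overline E_{\rm out}$, it becomes

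$$
\sum_{w}[\omega(u,v,w)+H(\lambda)]\,\psi(v,w)-\lambda Z(u,v)\psi(u,v)=0. \tag{14}
$$

Here and below, sums involve only edges of $\overline E_{\rm out}$.

The operator in Eq. (14) preserves $\mathcal W$. Composing it with edge reversal gives a symmetric operator, whose quadratic form is

$$
Q_\lambda(\psi)=\sum_{(u,v,w)}[\omega(u,v,w)+H(\lambda)]\,\psi(u,v)\psi(w,v)-\lambda\sum_eZ(e)\psi(e)\psi(e^{-1}).
$$

If $Q_\lambda$ is degenerate on $\mathcal W$, then $\lambda$ is an eigenvalue of $\overline T$.

The constant function solves Eq. (14) at $\lambda=1$, so $H(1)d_{\rm out}=\beta d_{\rm in}$. Define $\mathcal E'$ in the same way as $\mathcal E$, but on $\overline E_{\rm out}$ and with the weights $\omega+H(1)$. For antisymmetric $\theta\in\mathcal W$, the added weights contribute at least $H(1)d_{\rm out}\|\theta\|^2$. If we extend $\theta$ by zero, the omitted wedges contribute $\beta d_{\rm in}\|\theta\|^2$ to $\mathcal E(\theta)$. Thus $\mathcal E'(\theta)\ge\mathcal E(\theta)$.

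*Step 3: change of signature.* If $\psi(e^{-1})=\psi(e)$, then $Q_1(\psi)=-\mathcal E'(\psi)$, which is negative unless $\psi$ is constant. For $\lambda$ close to $1$, the form $Q_\lambda$ is therefore negative definite on a subspace of dimension $M_0-1$. So it has at most $M_0+1$ positive eigenvalues.

Let $\kappa=9Kg$, and let $\bar Z_{\rm out}$ be the mean of $Z$ on $\overline E_{\rm out}$. Let $\lambda^*$ be the largest $\lambda<1$ at which

$$
1-\lambda=\kappa\qquad\text{or}\qquad H(\lambda)-H(1)=2\kappa\bar Z_{\rm out}/d_{\rm out}.
$$

Then $\lambda^*>\lambda_{\rm in}$. Consider $\psi(u,v)=f(v)+\theta(u,v)$, where $f\in\operatorname{span}\{1,f_2\}$ and $\theta\in\mathcal W$ is antisymmetric. Put $F=d_{\rm out}\bar Z_{\rm out}\sum_vf(v)^2$. Expanding the quadratic form gives

$$
\begin{aligned}
Q_\lambda(\psi)={}&(1-\lambda)F+\frac\lambda2\sum_eZ(\nabla f)^2+(1+\lambda)\sum_eZ\,\nabla f\,\theta+\mathcal E'(\theta)-(1-\lambda)\sum_eZ\theta^2\\
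&+[H(\lambda)-H(1)]\sum_v\Big(d_{\rm out}f(v)+\sum_u\theta(u,v)\Big)^2 .
\end{aligned}
$$

By Proposition 1 and the second fact of Step 1, $(\sum_eZ\nabla f\,\theta)^2\le2KgF\mathcal E(\theta)$. The third term is therefore at least $-8KgF-\mathcal E(\theta)/4$. The last sum over $v$ is at least $\frac12d_{\rm out}^2\sum_vf(v)^2-d_{\rm out}\|\theta\|^2$. Whichever condition defines $\lambda^*$, we obtain

$$
Q_{\lambda^*}(\psi)\ge KgF+\tfrac34\mathcal E(\theta)-3\kappa Z_{\max}\|\theta\|^2\ge KgF+\tfrac14\mathcal E(\theta).
$$

The last step uses Eq. (13) and holds if $c$ is small enough.

Thus $Q_{\lambda^*}$ has at least $M_0+2$ positive eigenvalues. By continuity, $Q_\lambda$ is degenerate for some $\lambda\in(\lambda^*,1)$. Since $\lambda^*\ge1-9Kg$, the theorem follows. ∎

### 3.5. Networks that attain the limits

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds. Each family below has fixed degree $d$ and is indexed by $n$. For each family, there are positive parameter values with $\beta\le\gamma$, independent of $n$, such that for all large $n$ both $(1-|\lambda_2|)/g$ and $\max_h\tau_0(h)/\tau(h)$ exceed*

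*(a) any prescribed number, for the rings $R(n,k,m)$ with $d\ge3$;*

*(b) $cd^2$, for the circulant networks on $\mathbb Z_n$ with steps $\pm1,\dots,\pm(k-2),\pm k$, where $k$ is sufficiently large;*

*(c) $cd$, for the Cartesian products of a clique of size $m\ge4$ with the cube-connected cycles of order $n$.*

*In all three families, $g\to0$. For large $n$, the networks in (b) are not rings, and those in (c) satisfy $D=O(\log N)$ and $N\ge C_0dD$.*

*Proof of (a) and (b).* These networks are Cayley graphs of $\mathbb Z_n\times\mathbb Z_m$, with $m=1$ in (b). They have a fixed generating set of steps $\Sigma\subset\mathbb Z\times\mathbb Z_m$. For large $n$, the successive steps form a Markov chain $\Pi$ on $\Sigma$ that does not depend on $n$. It has positive entries and is reversible with respect to the normalized weights $Z$. Write $\langle\cdot,\cdot\rangle_Z$ for the corresponding inner product.

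As in Ref. [7], the Fourier transform splits $\overline T$ into blocks $\Pi_\chi(s,s')=\Pi(s,s')\chi(s')$, indexed by characters $\chi$. By the equality case of the Perron–Frobenius comparison theorem, $\Pi_\chi$ has spectral radius $1$ only if $\chi$ is constant on $\Sigma$. This forces $\chi=1$, because the networks contain triangles. By compactness, only characters near $1$ matter as $n\to\infty$.

Let $j(s)$ be the first coordinate of $s$. For $\chi=e^{\mathrm i\xi j}$, the leading eigenvalue has the usual expansion $1-\sigma^2\xi^2/2+O(|\xi|^3)$, where

$$
\sigma^2=2\langle j,(I-\Pi)^{-1}j\rangle_Z-\langle j,j\rangle_Z>0.
$$

Hence $1-|\lambda_2|\sim2\pi^2\sigma^2/n^2$. Let $h$ be the real part of the character with $\xi=2\pi/n$. Then $\tau(h)=\operatorname{Re}\langle1,(I-\Pi_\chi)^{-1}1\rangle_Z\sim n^2/(2\pi^2\sigma^2)$.

The same formulas hold for $g$ and $\tau_0(h)$, with $\sigma^2$ replaced by the uniform mean of $j^2$, which is at most $k^2$. Both ratios in the theorem therefore have limit inferior at least $\sigma^2/k^2$. With $\phi=\operatorname{sign}j$, the Cauchy–Schwarz inequality gives

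$$
\sigma^2\ge\frac{2\langle j,\phi\rangle_Z^2}{\langle\phi,(I-\Pi)\phi\rangle_Z}-k^2. \tag{15}
$$

Now set $\gamma=1$ and let $\alpha=\beta\to0$, so that $Z\to\rho$. On a ring, the two steps of an open wedge have the same sign. The denominator in Eq. (15) tends to zero and the numerator does not, which proves (a).

In (b), the only pairs of steps of opposite sign that form an open wedge are $(k,-1)$, $(-1,k)$, $(-k,1)$ and $(1,-k)$. The denominator thus tends to $8/\sum_s\rho(s)$. Since $|s|-1\le\rho(s)\le2k$, the right side of Eq. (15) tends to

$$
\frac{\big(\sum_s\rho(s)|s|\big)^2}{4\sum_s\rho(s)}-k^2,
$$

which is of order $k^4$. This proves the bound in (b), where $d=2k-2$. The nodes $1$, $k$ and $-k$ are pairwise non-adjacent neighbors of $0$. A ring has no such triple.

*Proof of (c).* The network $G_0$ of cube-connected cycles [18] has nodes $(x,i)\in\{0,1\}^n\times\mathbb Z_n$. An edge changes $i$ by $\pm1$ or flips $x_i$. For $n\ge4$, it is vertex-transitive and triangle-free, with degree $3$ and diameter at most $3n$. Let $g_1$ be the value of $g$ for $G_0$. The eigenfunction $\cos(2\pi i/n)$ shows that $g_1\to0$. For large $n$, the product has $d=m+2$ and $g=3g_1/d$.

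Take $\alpha=\gamma=1$ and $\beta=1/m$. After a step in $G_0$, the next step is uniform, so it is again in $G_0$ with probability $p=3/d\le1/2$. After a step in the clique, the next step is in the clique with a probability $p'\in[1/4,2/5]$. The steps in $G_0$ form a simple random walk, independent of their times and of the moves in the clique.

Let $Y$ be the time between two successive steps in $G_0$. It has exponential tails, uniformly in $m$. For an eigenfunction $h$ on $G_0$ belonging to $g_1$, it follows that $\tau(h)=O(1/g_1)$, whereas $\tau_0(h)=d/(3g_1)$.

For the spectral gap, suppose that $\overline T\psi=\lambda\psi$ with $\psi\ne0$ and $|\lambda|>1/2$. On edges in the direction of $G_0$, the function $\psi$ depends only on the end node. Since $|\lambda|>p'$, these values determine $\psi$. They form a nonzero solution of $\Psi(v)=\mathbb E_v[\lambda^{-Y}\Psi(v_Y)]$.

Decompose $\Psi$ using the eigenfunctions of the simple random walk on $G_0$, and the constant and mean-zero functions on the clique. We find that

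$$
\mu\,\mathbb E[\lambda^{-Y}]=1\qquad\text{or}\qquad\mu\,\mathbb E[\lambda^{-Y}\iota]=1
$$

for some eigenvalue $\mu$ of that walk. Here $\iota=1$ if the clique coordinate is the same at times $0$ and $Y$, and $\iota=-1/(m-1)$ otherwise. The event $Y=2$ has probability at least $3/10$ and forces $|\iota|\le1/3$. Hence the second equation has no solution with $|\lambda|$ within a small absolute constant of $1$.

The first equation is equivalent to

$$
\lambda^2-(p'+\mu p)\lambda-\mu(1-p-p')=0 .
$$

This is the characteristic polynomial of the matrix with rows $(\mu p,\mu(1-p))$ and $(1-p',p')$, so both roots lie in the closed unit disk. Non-real roots satisfy $|\lambda|^2\le3/4$. The polynomial equals $(1-p')(1-\mu)$ at $1$ and is at least $2p'$ at $-1$. Real roots therefore satisfy $1-\lambda\ge\frac3{10}(1-\mu)$ and $1+\lambda\ge\frac14$. For $\mu=1$, the roots are $1$ and $-(1-p-p')$.

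We conclude that $1-|\lambda_2|\ge\frac3{10}g_1=dg/10$ for large $n$. ∎

## 4. Discussion

We have determined the order of the largest acceleration that node2vec can achieve on unweighted vertex-transitive networks, a class that includes the small-world case raised in Ref. [7]. In particular, on a family of such networks of bounded degree that are not rings, no tuning can reduce the order of growth of the autocorrelation, hitting or coalescence times of Section 2. This holds even if the parameters depend on the size of the network.

The two model networks of Ref. [7] lie on different sides of the classification. The extended ring is one of the exceptions. The two-layer extended ring with inter-layer weight $1$ is not a ring, because in a large such network each node has three pairwise non-adjacent neighbors. Its acceleration in the sense of Theorem 1 is therefore bounded independently of $N$.

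Our results have several limitations. The absolute constants are very large, so the theorems describe scaling and do not give numerical guidance for small networks. Theorem 2 requires a small gap $g$, and we do not know whether this condition, or its dependence on $\beta/\gamma$, can be removed. We have not proved sharpness for hitting and coalescence times. Finally, the proofs use the symmetry $Z(e)=Z(e^{-1})$ and averaging over automorphisms. Weighted networks and networks with heterogeneous degrees need other methods.

## Appendix: Proofs of the geometric lemmas

### A.1. Proof of Lemma 2

The argument is a local counterpart of Skrien's characterization of proper circular-arc graphs by orientations in which every in-neighborhood and every out-neighborhood is a clique [19].

Let $P=(x_0,\dots,x_{100})$ be a shortest path. Say that a directed edge has *order at most $j$* if it can be reached from some $(x_i,x_{i+1})$ by at most $j$ steps of $\sim$. Write $u\to v$ if $(u,v)$ has order at most $4$.

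Every jump is at most $X$. If both $u\to v$ and $v\to u$, then every $\Theta(x_i,x_{i+1})$ is within $104X$ of both $\Theta(u,v)$ and $-\Theta(u,v)$, and the conclusion follows. We assume that this never happens, and prove that $G$ is a ring. The assumption implies the following rule.

(∗) If two distinct directed edges of order at most $3$ both leave a node, or both enter it, then their other ends are adjacent.

For example, if $(u,v)$ and $(u,v')$ have order at most $3$ and $v,v'$ are not adjacent, then $(v,u)\sim(u,v')$ gives $v\to u$.

*Layers.* If $B(v)$ meets $P$, let $a(v)$ and $a'(v)$ be the least and greatest $i$ with $x_i\in B(v)$. Since $P$ is a shortest path, $a'(v)\le a(v)+2$, and $a(\cdot)$ changes by at most $3$ along an edge. Let $V_a=\{v:a(v)=a\}$, so that $x_{a+1}\in V_a$.

Let $1\le a\le97$ and $v\in V_a$. The edges $(x_a,v)$ and $(v,x_{a'(v)})$ have order at most $1$. This has three consequences.

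* By (∗), $V_a$ is a clique.
* For every neighbor $w$ of $v$, the ball $B(w)$ meets $P$. Otherwise Eq. (12) would give both $v\to w$ and $w\to v$.
* If a neighbor $w$ has $a(w)>a$, the wedge $(x_a,v,w)$ is open. Hence $(v,w)$ has order at most $2$.

*Ordering each layer.* Let $4\le a\le94$. For $v\in V_a$, write $B(v)=B^-(v)\cup V_a\cup B^+(v)$, where $B^-(v)$ and $B^+(v)$ consist of the neighbors in earlier and later layers. Call two nodes *twins* if they have the same ball $B(\cdot)$.

Let $v,v'\in V_a$. If there is a node in $B^+(v')\setminus B^+(v)$ or in $B^-(v)\setminus B^-(v')$, then $(v,v')$ has order at most $3$. So an edge between non-twins has order at most $3$ in one direction, say $v\to v'$. The opposite direction is excluded, so

$$
B^+(v)\subseteq B^+(v'),\qquad B^-(v)\supseteq B^-(v').
$$

Both inclusions are strict, because $v$ and $v'$ have the same degree and are not twins.

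Order the twin classes in $V_4\cup\dots\cup V_{94}$ first by $a(v)$ and then by $|B^+(v)|$. Number them by consecutive integers. Every edge from an earlier class to a later class has order at most $3$.

Consecutive classes are adjacent. This is clear within a layer. If $v$ is in the last class of $V_a$ and $w$ is in the first class of $V_{a+1}$, then $x_{a+2}\in B^+(x_{a+1})\subseteq B^+(v)$. Hence $v\in B^-(x_{a+2})\subseteq B^-(w)$.

*Identifying the network.* Let $G'$ be the vertex-transitive network obtained by contracting the twin classes, which all have the same size $m$. If classes $i$ and $j>i+1$ are adjacent, (∗) shows that $i$ is adjacent to $j-1$ and that $i+1$ is adjacent to $j$.

For classes in layers $10$ to $90$, the closed neighborhood of $i$ in $G'$ is therefore an interval $[l_i,r_i]$ with nondecreasing endpoints. These intervals are distinct and have equal length, so both endpoints increase strictly with $i$.

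For classes in layers $20$ to $80$, we have $r_{i+1}=r_i+1$. Otherwise the classes $r_i+1$ and $r_i+2$ would both have left endpoint $i+1$. It follows that there is $k\ge1$ with $[l_i,r_i]=[i-k,i+k]$ throughout layers $30$ to $70$.

Call an edge of $G'$ *basic* if the closed neighborhood of one end contains exactly one node outside that of the other end. Near the class of $x_{50}$, the basic edges are exactly the pairs $\{i,i+1\}$. That class therefore has two basic edges, and its neighbors are the other classes within $k$ basic steps. By transitivity, every class has this property. Since $G'$ is connected, the basic edges form a single cycle. Thus $G'=R(n,k,1)$ for some $n$, and $G=R(n,k,m)$. ∎

### A.2. Proof of Lemma 3

Much more general structure theorems for vertex-transitive networks of polynomial growth are known [20]. The case needed here has a short proof.

Let $r_j=(3^j-1)/2$ and $c_j=b(r_j)/3^j$, so that $c_1=(d+1)/3$. If $r_{j+1}\le\ell$, a ball of radius $r_{j+1}$ contains three disjoint balls of radius $r_j$, centered on a shortest path through its center. Hence $c_{j+1}\ge c_j$.

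Let $j^*\ge83$ be the largest index with $r_{j^*}\le\ell$. Then $3^{j^*}>2\ell/3$, so $c_{j^*}\le23(d+1)=69c_1$. Since $(10/9)^{41}>69$, some $j\le81$ has $c_{j+2}<\frac{10}9c_j$. With $r=r_j$, this says that

$$
b(9r+4)<10\,b(r). \tag{16}
$$

Moreover, $9r+4\le\ell$ and $b(9r+4)\le23\cdot3^{83}(d+1)$.

Let $P$ be a shortest path of length $D$, and let $o$ be a middle node of $P$. We claim that every node of $B(o,D/4)$ is within distance $2r$ of $P$. Otherwise, some $v\in B(o,D/4)$ is at distance exactly $2r+1$ from $P$. Let $p$ be a nearest node of $P$. Since $D\ge20(9r+4)$, the path extends at least $9r+4$ steps on both sides of $p$.

Take the nine nodes of $P$ at offsets $0,\pm(2r+1),\dots,\pm4(2r+1)$ from $p$, together with $v$. The balls of radius $r$ around these ten nodes are disjoint and lie in $B(p,9r+4)$. This contradicts Eq. (16) and proves the claim. Hence

$$
b(\lfloor D/4\rfloor)\le(D+1)\,b(2r)=O(dD).
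$$

We finish with Ruzsa's covering argument. Put $s=\lfloor D/20\rfloor$. Packing balls of radius $1$ along a shortest path gives $b(s)\ge s(d+1)/3$. Therefore $b(5s)/b(s)\le C_4$ for an absolute constant $C_4$.

A maximal subset of $B(o,4s)$ with pairwise distances greater than $2s$ thus has at most $C_4$ elements. The balls of radius $2s$ around them cover $B(o,4s)$. It follows that $b(4s+i)\le C_4\,b(2s+i)$ for all $i\ge0$. Since $D\le22s$, we obtain $N\le C_4^{10}\,b(2s)=O(dD)$. ∎

## References

[1] N. Masuda, M. A. Porter, R. Lambiotte, Random walks and diffusion on networks, Phys. Rep. 716–717 (2017).

[2] N. Alon, I. Benjamini, E. Lubetzky, S. Sodin, Non-backtracking random walks mix faster, Commun. Contemp. Math. 9 (2007).

[3] P. Diaconis, S. Holmes, R. M. Neal, Analysis of a nonreversible Markov chain sampler, Ann. Appl. Probab. 10 (2000).

[4] F. Chen, L. Lovász, I. Pak, Lifting Markov chains to speed up mixing, Proc. STOC (1999).

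[5] P. Diaconis, L. Miclo, On the spectral analysis of second-order Markov chains, Ann. Fac. Sci. Toulouse Math. 22 (2013).

[6] A. Grover, J. Leskovec, node2vec: Scalable feature learning for networks, Proc. KDD (2016).

[7] L. Meng, N. Masuda, Analysis of node2vec random walks on networks, Proc. R. Soc. A 476 (2020); arXiv:2006.04904.

[8] L. Schroeder, C. Stegehuis, Stationary distribution of node2vec random walks on household models, arXiv:2502.19039 (2025).

[9] L. Avena, G. Bet, L. Schroeder, C. Stegehuis, node2vec or triangle-biased random walks: stationarity, regularity & recurrence, arXiv:2604.13681 (2026).

[10] J. Hermon, Reversibility of the non-backtracking random walk, Ann. Inst. H. Poincaré Probab. Stat. 55 (2019).

[11] S. R. S. Varadhan, Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion, Ann. Inst. H. Poincaré Probab. Stat. 31 (1995).

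[12] T. Gallai, Transitiv orientierbare Graphen, Acta Math. Acad. Sci. Hungar. 18 (1967).

[13] P. Diaconis, L. Saloff-Coste, Comparison techniques for random walk on finite groups, Ann. Probab. 21 (1993).

[14] R. Forman, Bochner's method for cell complexes and combinatorial Ricci curvature, Discrete Comput. Geom. 29 (2003).

[15] J. R. Lee, Y. Peres, Harmonic maps on amenable graphs and a diffusive lower bound for random walks, Ann. Probab. 41 (2013).

[16] T. Coulhon, L. Saloff-Coste, Isopérimétrie pour les groupes et les variétés, Rev. Mat. Iberoam. 9 (1993).

[17] J. C. Mehta, L. J. Schulman, Edge expansion and spectral gap of nonnegative matrices, Proc. SODA (2020); arXiv:1909.12497.

[18] F. P. Preparata, J. Vuillemin, The cube-connected cycles: a versatile network for parallel computation, Commun. ACM 24 (1981).

[19] D. J. Skrien, A relationship between triangulated graphs, comparability graphs, proper interval graphs, proper circular-arc graphs, and nested interval graphs, J. Graph Theory 6 (1982).

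[20] R. Tessera, M. C. H. Tointon, A finitary structure theorem for vertex-transitive graphs of polynomial growth, Combinatorica 41 (2021).
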